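\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\ensuremath{\varepsilon}}
\newcommand{\PPAD}{\ensuremath{\mathrm{PPAD}}}
\newcommand{\PURIFY}{\ensuremath{\mathsf{PURIFY}}}
\newcommand{\NAND}{\ensuremath{\mathsf{NAND}}}
\newcommand{\ANDg}{\ensuremath{\mathsf{AND}}}
\newcommand{\ORg}{\ensuremath{\mathsf{OR}}}
\newcommand{\NOTg}{\ensuremath{\mathsf{NOT}}}
\newcommand{\PureCircuit}{\textup{\textsc{Pure-Circuit}}}
\newcommand{\Clearing}{\eps\textup{\textsc{-CDS-Clearing}}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Thr}{Th}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tight Hardness Results for the Clearing Problem in\\
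Financial Networks with Bounded Over-Insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider $\eps$-approximate clearing of networks of debt contracts
  and credit default swaps (CDSs) without default costs, under the
  definition of Dohn, Hansen and Klinkby, in which clearly solvent
  banks must pay in full. They proved \PPAD-hardness for
  $\eps\le 5-2\sqrt6\approx0.101$, and \v{C}ert\'ik extended this to
  every $\eps<1$. We determine how much over-insurance this hardness
  needs. Suppose that a bank with liabilities may hold protection on
  another bank only up to $\kappa$ times the debt that this bank owes
  it. For fixed rationals $0<\eps<1$ and $\kappa\ge1$, the problem is
  \PPAD-complete if $\kappa>(1+\eps^2)/(1-\eps)^2$ and is solvable in
  polynomial time otherwise. For $\eps<1/3$, hardness above the same
  threshold holds even if the banks with liabilities hold \emph{a single
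  CDS} between them. For networks whose CDS writers are fully funded we
  find a second threshold, which tends to~$2$ as $\eps\to0$ and is sharp
  apart from the boundary value itself.
\end{abstract}

\section{Introduction}

A credit default swap (CDS) pays its holder when a third party, the
reference bank, fails to pay in full. A creditor of the reference bank
can use such a contract as insurance. A bank can also buy more
protection than it has debt to protect. Its position is then called
\emph{naked}, and it gains from the default of another bank. Losses in
one part of a financial system may thus become gains in another, and
this makes it difficult to work out who can pay what.

We study this \emph{clearing problem} in the model of Schuldenzucker,
Seuken and Battiston~\cite{SSB20}, which adds CDSs to the debt networks
of Eisenberg and Noe~\cite{EN01}. There are no default costs in this
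paper. Schuldenzucker et al.~\cite{SSB19} proved that $\eps$-approximate
clearing is \PPAD-complete for a small constant~$\eps$, and Ioannidis,
de~Keijzer and Ventre~\cite{IKV23} obtained the explicit constant
$0.048$. Dohn, Hansen and Klinkby~\cite{DHK24} proposed the notion of
approximation that we use. It allows an error of $\eps$ in every
recovery rate, but a bank whose assets are at least $1+\eps$ times its
liabilities must pay in full. They proved \PPAD-hardness for
$\eps\le5-2\sqrt6\approx0.101$. Kanellopoulos and
Melissourgos~\cite{KM26} gave algorithms for restricted networks with
unit notionals. The strongest results so far are due to
\v{C}ert\'ik~\cite{Cer26}, who proved that the problem of Dohn et al.\
is \PPAD-complete for every $\eps<1$, even with one CDS writer. He also
found the sharp thresholds when the requirement of full payment is
dropped, namely $0.2712\ldots$ in general and $0.1607\ldots$ for funded
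writers.

The range of $\eps$ in the theorem of Dohn et al.\ can therefore not be
enlarged any further. There is, however, a wide gap in the networks to
which hardness is known to apply. In their reduction every gate of a
circuit gives rise to banks that hold CDSs and no debt of the reference
bank at all. At the other extreme, clearing has a fully polynomial time
approximation scheme (FPTAS) if naked positions are
banned~\cite{SSB19}. One could hope that clearing stays tractable if
naked positions are merely limited, in size or in number. We strengthen
the hardness results of~\cite{DHK24,Cer26} for this notion of
approximation to networks obeying such limits, and we give matching
algorithms.

Call a network \emph{$\kappa$-covered} if no bank with liabilities holds
protection exceeding $\kappa$ times its claim on the reference bank.
Banks without liabilities are unrestricted, since their gains affect
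nobody. For every $\eps<1$ we prove \PPAD-hardness on $\kappa$-covered
networks as soon as
\[
  \kappa>\kappa_1(\eps)=\frac{1+\eps^2}{(1-\eps)^2}\enspace,
\]
and we give a polynomial time algorithm for all
$\kappa\le\kappa_1(\eps)$. For $\eps<1/3$ we show that hardness above
the same threshold needs only \emph{one} CDS held by a bank with
liabilities. With no such CDS there is an FPTAS, so in this range the
result is optimal in both the number and the size of the positions. As
an example, $\kappa_1(5-2\sqrt6)=5/4$. The theorem of Dohn et al.\ thus
remains true when just one bank with liabilities holds a CDS, and that
bank has insured $126\%$ of a loan. If all such banks stay within
$125\%$, the problem is solvable in polynomial time.

These hard instances contain CDS writers that may default. If instead
every writer can meet all its obligations from external assets, as in
the reduction of Dohn et al., the threshold moves to a larger explicit
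value $\kappa_2(\eps)$, which is about $4.04$ at $\eps=5-2\sqrt6$. We
prove hardness above this value and give an algorithm below it. In
particular, with funded writers there is an FPTAS even when every loan
may be insured twice over, and the factor~$2$ is best possible unless
\PPAD\ is solvable in polynomial time.

As in~\cite{IKV23,DHK24,Cer26}, our reductions start from the
\PureCircuit\ problem of Deligkas, Fearnley, Hollender and
Melissourgos~\cite{DFHM22}. To get down to a single CDS we prove that
\PureCircuit\ is \PPAD-hard with monotone gates and just one negation.

\section{Preliminaries}

\subsection{Complexity Classes}

The class \PPAD\ of total search problems is due to
Papadimitriou~\cite{Pap94}. We use two known facts about it. The first
is the hardness of \PureCircuit, stated in Section~\ref{sec:pure}. The
second is that the problem \Clearing\ defined below belongs to
\PPAD~\cite[Appendix~B]{DHK24}. Each of our hardness results for this
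problem is therefore a completeness result. All numbers in an instance
are rationals written in binary.

\subsection{Financial Networks}

\paragraph{Banks and Contracts}
A network has a set $N$ of $n$ banks, and bank $i$ has external assets
$e_i\ge0$. For distinct banks $i,j,k$, the number $c_{i,j}\ge0$ is the
notional of the debt that $i$ owes to $j$, and $c_{i,j}^k\ge0$ is the
notional of the CDS with \emph{writer}~$i$, \emph{holder}~$j$ and
\emph{reference}~$k$. Notionals with repeated indices are zero. We call
$\sum_jc_{i,j}$ the \emph{total debt} of~$i$. Following~\cite{DHK24},
all networks are \emph{non-degenerate}: every bank has positive external
assets or positive total debt.

\paragraph{Liabilities and Assets}
A vector $r\in[0,1]^N$ of recovery rates determines liabilities and
assets by
\[
  l_{i,j}(r)=c_{i,j}+\sum_k(1-r_k)c_{i,j}^k\enspace,\qquad
  l_i(r)=\sum_jl_{i,j}(r)\enspace,\qquad
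  a_i(r)=e_i+\sum_jr_jl_{j,i}(r)\enspace.
\]
We write $\rho_i(r)=a_i(r)/l_i(r)$. If $l_i(r)=0$, then $a_i(r)>0$ by
non-degeneracy, and we let $\rho_i(r)=\infty$.

\begin{definition}[Approximate clearing {\cite[Definition~3]{DHK24}}]
  Bank $i$ is \emph{$\eps$-cleared} at $r$ if
  \[
    |r_i-\min(1,\rho_i(r))|\le\eps
    \qquad\text{and}\qquad
    \rho_i(r)\ge1+\eps\implies r_i=1\enspace.
  \]
  The problem \Clearing\ asks for a vector $r\in[0,1]^N$ at which every
  bank is $\eps$-cleared. We call such a vector a \emph{solution}.
\end{definition}

\paragraph{Over-Insurance}
A \emph{core bank} is a bank that has written at least one contract.
These are the ``banks with liabilities'' of the introduction. A bank is
\emph{funded} if its external assets are at least the sum of the
notionals of all contracts it has written.

\begin{definition}[$\kappa$-covered network]
  Let $\kappa\ge1$. A network is \emph{$\kappa$-covered} if
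  \begin{equation}
    \sum_ic_{i,j}^k\le\kappa\,c_{k,j}
    \label{eq:covered}
  \end{equation}
  for every core bank $j$ and every bank $k$. It is \emph{fully
  $\kappa$-covered} if \eqref{eq:covered} holds for all banks $j$
  and~$k$.
\end{definition}

For $\kappa=1$, inequality~\eqref{eq:covered} is the condition of
Schuldenzucker et al.\ for a position to be covered, and exempting the
banks outside the core corresponds to their green core
systems~\cite{SSB20}.

\paragraph{Notation}
Throughout, $0<\eps<1$, and we let
\[
  \alpha=\frac{1+\eps}{1-\eps}\enspace,\qquad \tau=\kappa-1\enspace,\qquad
  y(p)=p+\kappa(1-p)=1+\tau(1-p)\enspace.
\]
We call $x_i=1-r_i$ the \emph{loss} of bank $i$, and we write
$y_i=y(r_i)=1+\tau x_i$. Thus $y_i$ is the value of one unit of the debt
of $i$ when it is insured $\kappa$ times by a solvent writer. Note that
\begin{equation}
  \kappa>\kappa_1(\eps)\iff 1+\tau(1-\eps)>\alpha\enspace.
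  \label{eq:kappa1}
\end{equation}

\subsection{Computation by Financial Networks}

Our reductions use only two properties of a solution:
\begin{equation}
  \rho_i\ge1+\eps\implies x_i=0\enspace,\qquad\qquad
  x_i\ge1-\eps-\rho_i\enspace.
  \label{eq:forced}
\end{equation}
Each network that we build has a \emph{sink}~$t$, which writes nothing
and has $e_t=1$. It also has a \emph{source}~$s$, whose external assets
exceed twice the sum of the notionals it writes. By~\eqref{eq:forced},
$r_s=1$ in every solution.

For each remaining bank we specify a positive total debt. Parts of this
debt may be held by gadgets that read the bank, and the rest is owed
to~$t$. Reading a bank therefore changes neither its assets nor its
total liabilities. We only have to check that no more than its total
debt is handed out. Figure~\ref{fig:gadgets} shows our two basic
gadgets.

\begin{figure}[ht]
  \centering
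  \begin{tikzpicture}[bank/.style={circle,thick,draw,minimum size=7mm}]
    \node[bank,dashed] (u) at (1.1,1.6) {$u$};
    \node[bank] (s) at (0,0) {$s$};
    \node[bank] (v) at (2.2,0) {$v$};
    \node[bank] (t) at (4.2,0) {$t$};
    \draw[->,blue,very thick] (u) -- node[right,black] {$c$} (v);
    \draw[->,blue,very thick] (v) -- node[below,black] {$d$} (t);
    \draw[->,orange,very thick] (s) -- node[below,black] {$\kappa c$} (v);
    \draw[orange,dashed,very thick] (u) -- (1.1,0);

    \node[bank,dashed] (u2) at (8.5,1.6) {$u$};
    \node[bank] (v2) at (7,0) {$v$};
    \node[bank] (t2) at (10,0) {$t$};
    \draw[->,orange,very thick] (v2) --
      node[above,black,pos=0.78] {$d/\sigma$} (t2);
    \draw[->,blue,very thick] (v2) to[bend right=30]
      node[below,black] {$d$} (t2);
    \draw[orange,dashed,very thick] (u2) -- (8.5,0);
    \node[draw,fill=white] at (6.5,-0.5) {$4d$};
  \end{tikzpicture}
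  \caption{An inverter (left) and a detector (right), drawn as
    in~\cite{DHK24}. Debts are blue, CDSs are orange and are joined to
    their reference by a dashed line, and external assets are boxed.}
  \label{fig:gadgets}
\end{figure}

\paragraph{Inverters}
An \emph{inverter} with input $u$ and parameter $z>\alpha$ is a bank $v$
with some total debt $d$ and no external assets. It holds debt of $u$
with notional $c=(1+\eps)d/z$, and a CDS on $u$ with notional $\kappa c$
written by~$s$. This position satisfies~\eqref{eq:covered}. In a
solution we have
\begin{equation}
  \rho_v=\frac{(1+\eps)\,y_u}{z}\enspace,
  \qquad\text{and moreover}\qquad c<(1-\eps)d\enspace.
  \label{eq:inverter}
\end{equation}

\paragraph{Detectors}
A \emph{detector} with threshold $\sigma>0$ and one or two inputs is a
bank $v$ with some total debt $d$ and external assets $4d$. On each
input it writes a CDS with notional $d/\sigma$, held by~$t$. It holds no
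contracts itself. If $X$ is the sum of the losses of the inputs, then
$\rho_v=4/(1+X/\sigma)$. For any $0<h<1-\eps$ and $R=4/(1-\eps-h)$, it
follows from~\eqref{eq:forced} that
\begin{equation}
  X\le\sigma\implies x_v=0\enspace,\qquad\qquad
  X\ge R\sigma\implies x_v\ge h\enspace.
  \label{eq:detector}
\end{equation}

\section{PPAD Hardness under Bounded Over-Insurance}

Our main result is the following.

\begin{theorem}
  Fix rationals $0<\eps<1$ and
  $\kappa>\kappa_1(\eps)=(1+\eps^2)/(1-\eps)^2$.
  \begin{enumerate}
  \item[(a)] \Clearing\ is \PPAD-hard on $\kappa$-covered networks.
  \item[(b)] If $\eps<1/3$, it is \PPAD-hard even on $\kappa$-covered
    networks in which exactly one CDS is held by a core bank.
  \end{enumerate}
  \label{thm:main}
\end{theorem}

The bound on $\kappa$ is optimal by Theorem~\ref{thm:alg} below. We do
not know whether part~(b) extends to all $\eps<1$. In both parts the
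sink holds naked CDSs. Appendix~\ref{sec:full} shows that part~(a) holds
for fully $\kappa$-covered networks with a larger bound on $\kappa$,
which still tends to~$1$ as $\eps\to0$.

To state the result for funded writers, define for $g>1$
\[
  E(g)=\frac{(g-1)^2(g+1)}{g^3+g^2+g-1}\enspace,\qquad
  K(g)=\frac{g^3+g^2+g+1}{2}\enspace.
\]
These functions satisfy
\begin{equation}
  (K(g)-1)(1+E(g))=g^3\enspace,\qquad
  (K(g)-1)(1-E(g))=g^2+g-1\enspace.
  \label{eq:EK}
\end{equation}
Hence $(1-E(g))/(1+E(g))=u+u^2-u^3$ for $u=1/g$. This polynomial has
derivative $(1-u)(1+3u)>0$ on $(0,1)$, so $E$ is an increasing bijection
from $(1,\infty)$ to $(0,1)$. We let
\[
  \kappa_2(\eps)=K(E^{-1}(\eps))\enspace,
\]
which increases from $2$ to $\infty$ as $\eps$ goes from $0$ to $1$.

\begin{theorem}
  Fix rationals $0<\eps<1$ and $\kappa>\kappa_2(\eps)$. Then \Clearing\
  is \PPAD-hard on fully $\kappa$-covered networks in which all CDSs are
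  written by one funded bank.
  \label{thm:funded}
\end{theorem}

\subsection{Pure-Circuit with a Single Negation}
\label{sec:pure}

An instance of \PureCircuit\ consists of nodes and gates, and may
contain cycles. The nodes of a gate are distinct, and every node is an
output of exactly one gate. A solution gives each node a value in
$\{0,1,\bot\}$, where $0$ and $1$ are called \emph{pure}, subject to the
following constraints.
\begin{itemize}
\item \NOTg: if the input is pure, the output is its negation.
\item \ANDg: the output is $1$ if both inputs are $1$, and is $0$ if
  some input is~$0$.
\item \ORg: the output is $1$ if some input is $1$, and is $0$ if both
  inputs are~$0$.
\item \NAND: the output is $0$ if both inputs are $1$, and is $1$ if
  some input is~$0$.
\item \PURIFY: at least one of the two outputs is pure, and if the
  single input is pure, both outputs are equal to it.
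\end{itemize}

\begin{theorem}[Deligkas et al.~\cite{DFHM22}]
  Finding a solution of a \PureCircuit\ instance whose gates are of type
  \NAND\ or \PURIFY\ is \PPAD-complete.
  \label{thm:pure}
\end{theorem}

A \emph{block} of size $m$ for a node $u$ is the set of leaves of a
binary tree of $m-1$ \PURIFY\ gates rooted at~$u$. If $u$ is pure, then
all nodes of the block equal~$u$. In any case at most one of them
is~$\bot$, because a pure node of the tree has pure children and no node
has two children of value~$\bot$.

Blocks allow us to assume that \emph{every node is read by at most one
gate}. If $u$ has several readers, we attach a block to $u$ and give
each reader its own leaf. The original constraints remain satisfied,
since they depend on $u$ only when $u$ is pure. This step adds only
\PURIFY\ gates.

We now remove all negations but one. Berkowitz~\cite{Ber82} observed
that, when the number of ones among some bits is known, the negation of
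each bit is a threshold function of the others. We use one negative
feedback loop to hold this number nearly constant, and we use blocks to
absorb the remaining error. The saving of inverters by feedback goes
back to Huffman~\cite{Huf71} for switching circuits. The construction is
also similar in spirit to Smale's embedding of arbitrary dynamics into
competitive systems~\cite{Sma76}.

\begin{proposition}
  \PureCircuit\ is \PPAD-hard on instances that consist of \ANDg, \ORg\
  and \PURIFY\ gates and exactly one \NOTg\ gate.
  \label{prop:onenot}
\end{proposition}
\begin{proof}
  For a list $S$ of nodes and $1\le b\le|S|$, let $\Thr_b(S)$ be an
  acyclic circuit of \ANDg\ and \ORg\ gates that, on Boolean inputs,
  tests whether at least $b$ inputs are~$1$. Such a circuit of size
  $O(|S|^2)$ is obtained from the recurrence
  \[
    \Thr_b(z_1,\dots,z_j)=\Thr_b(z_1,\dots,z_{j-1})\vee
    \bigl(z_j\wedge\Thr_{b-1}(z_1,\dots,z_{j-1})\bigr)
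  \]
  by eliminating constants. Consider an assignment over $\{0,1,\bot\}$
  that satisfies its gates. By induction along the circuit, a node has
  value $1$ if it evaluates to $1$ when every $\bot$ in $S$ is replaced
  by~$0$. Likewise it has value $0$ if it evaluates to $0$ when every
  $\bot$ in $S$ is replaced by~$1$. So the output is $1$ if at least $b$
  nodes of $S$ are~$1$, and it is $0$ if fewer than $b$ nodes of $S$
  differ from~$0$.

  Take an instance from Theorem~\ref{thm:pure} and split each \NAND\
  gate into an \ANDg\ gate followed by a \NOTg\ gate. Let the \NOTg\
  gates have inputs $u_1,\dots,u_k$ and outputs $v_1,\dots,v_k$. We may
  assume $k\ge1$, as otherwise the all-ones assignment is a solution.
  Let
  \[
    m=2k+2\enspace,\qquad M=km+1\enspace.
  \]
  Delete the \NOTg\ gates. Attach a block $B_i$ of size $m$ to each
  $u_i$, and a block $B_0$ of size $M$ to a new node~$w$. With
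  $B=B_0\cup\dots\cup B_k$, add the circuits
  \[
    w=\NOTg(\Thr_M(B))\enspace,\qquad
    v_i=\Thr_{M-k-1}(B\setminus B_i)\quad(i=1,\dots,k)\enspace.
  \]
  The new instance has polynomial size and one \NOTg\ gate.

  Fix a solution, and let $T$ be the number of nodes in $B$ of
  value~$1$. At most $k+1$ nodes in $B$ have value~$\bot$. If $T\ge M$,
  then $w=0$, so all of $B_0$ is $0$ and $T\le km<M$, a contradiction.
  If $T<M-k-1$, then fewer than $M$ nodes of $B$ differ from~$0$. Then
  $w=1$, so all of $B_0$ is $1$ and $T\ge M$, again a contradiction.
  Therefore
  \[
    M-k-1\le T\le M-1\enspace.
  \]
  If $u_i=0$, then all $T$ ones lie in $B\setminus B_i$, and so $v_i=1$.
  If $u_i=1$, then at most $T-m+k\le M-k-3$ nodes of $B\setminus B_i$
  differ from~$0$, and so $v_i=0$. Every deleted \NOTg\ gate is thus
  satisfied, and the values of the original nodes solve the original
  instance.
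\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:mainproof}

By~\eqref{eq:kappa1} we can choose a rational $0<h<1-\eps$ with
$1+\tau h>\alpha$. When $\eps<1/3$ we have $(1+\eps)/2<1-\eps$, and we
then also require $h>(1+\eps)/2$. Let $R=4/(1-\eps-h)$. Each node of the
circuit is represented by a bank of total debt~$1$, which we decode by
\begin{equation}
  \dec(r_u)=\begin{cases}
    1&\text{if }x_u=0\\
    \bot&\text{if }0<x_u<h\\
    0&\text{if }x_u\ge h
  \end{cases}\enspace.
  \label{eq:dec}
\end{equation}
Asymmetric decoding was introduced for this problem by Dohn et
al.~\cite{DHK24}, and \v{C}ert\'ik~\cite{Cer26} uses full payment to
transmit a logical value without error. In this subsection all inverters
and detectors have total debt~$1$.

\paragraph{\ANDg\ gadget}
The output is a detector with threshold $h/R$ that reads both inputs. If
both inputs decode to~$1$, then $X=0$. If one decodes to~$0$, then
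$X\ge h$. The gate is satisfied by~\eqref{eq:detector}.

\paragraph{\PURIFY\ gadget}
The outputs are two detectors that read the input~$u$, with thresholds
$h/R$ and $h/R^2$. By~\eqref{eq:detector}, both decode to $1$ if
$x_u=0$, and both decode to $0$ if $x_u\ge h$. Furthermore, the first
decodes to $1$ if $x_u\le h/R$, and the second decodes to $0$ if
$x_u\ge h/R$. So one output is always pure.

\paragraph{\NOTg\ gadget}
Let $A$ be an inverter with input $u$ and parameter $z=1+\tau h$, and
let $\lambda=1-\eps-(1+\eps)/z$. We have $\lambda>0$ because $z>\alpha$.
By~\eqref{eq:forced} and~\eqref{eq:inverter}, $x_u\ge h$ implies
$x_A=0$, and $x_u=0$ implies $x_A\ge\lambda$. The output is a detector
with input $A$ and threshold $\lambda/R$. It decodes to $1$ in the first
case and to $0$ in the second.

\paragraph{\ORg\ gadget}
This is the only gadget that needs $\eps<1/3$. Let the inputs be $u$
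and~$v$. A bank $A$ has total debt $d$ and external assets $(1+\eps)d$.
It holds debt of $u$ with notional $(1+\eps)/2$, and it writes a CDS on
$v$ with notional $1/2$, held by~$t$. Thus
\[
  \rho_A=(1+\eps)\,\frac{2d+r_u}{2d+x_v}\enspace.
\]
If some input decodes to~$1$, then $r_u=1$ or $x_v=0$. Either way
$r_u\ge x_v$, and so $x_A=0$. If both inputs decode to~$0$, then
\[
  x_A\ge\lambda':=1-\eps-(1+\eps)\,\frac{2d+1-h}{2d+h}\enspace.
\]
As $d\to0$, the number $\lambda'$ tends to $2-(1+\eps)/h>0$. We fix a
rational $d>0$ with $\lambda'>0$. The output is a detector with input
$A$ and threshold $\lambda'/R$, and the gate is satisfied
by~\eqref{eq:detector}.

\paragraph{Completing the Reduction}
For part~(a), take an instance from Theorem~\ref{thm:pure} and split
each \NAND\ gate into \ANDg\ and \NOTg. For part~(b), take an instance
from Proposition~\ref{prop:onenot}. In both cases arrange that each node
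is read by at most one gate, and replace the gates by their gadgets. A
gadget holds less than one unit of the debt of any input, so the network
is well defined, and it is non-degenerate. The only CDSs held by core
banks are those of the inverters, one for each \NOTg\ gate, and these
satisfy~\eqref{eq:covered}. All gadget parameters are rational
constants. Applying $\dec$ to any solution of the network solves the
circuit.\qed

\subsection{Proof of Theorem~\ref{thm:funded}}

Detectors are now unavailable, so the inverters must restore the signal
themselves. Define
\[
  \Phi_{\eps,\kappa}(z)=1+(\kappa-1)\Bigl(1-\eps-\frac{1+\eps}{z}\Bigr)
  \enspace,
\]
which for $\kappa>1$ is increasing and concave in $z>0$.
By~\eqref{eq:EK},
\begin{equation}
  \Phi_{E(g),K(g)}(z)=g+g^2-\frac{g^3}{z}=z-\frac{(z-g)(z-g^2)}{z}\enspace.
  \label{eq:critical}
\end{equation}
Thus at the threshold the larger fixed point is the square of the
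smaller one, which is what the \PURIFY\ gadget will need.

Write $\Phi=\Phi_{\eps,\kappa}$. For any bank $v$ in a solution,
\eqref{eq:forced} gives
\begin{equation}
  \rho_v\ge1+\eps\implies y_v=1\enspace,\qquad
  \rho_v\le\frac{1+\eps}{z}\implies y_v\ge\Phi(z)\enspace.
  \label{eq:forcedy}
\end{equation}
Let $g=E^{-1}(\eps)$. Then $\alpha=g^3/(g^2+g-1)<g$. For $z>\alpha$ the
value $\Phi_{\eps,\kappa}(z)$ is strictly increasing in~$\kappa$. Since
$\kappa>K(g)$, equation~\eqref{eq:critical} yields $\Phi(g)>g$ and
$\Phi(g^2)>g^2$. By continuity there is a rational $\gamma>\alpha$ with
$\Phi(\gamma)>\gamma$ and $\Phi(\gamma^2)>\gamma^2$. By concavity there
is $\eta>0$ such that $\Phi(z)\ge z+\eta$ on $[\gamma,\gamma^2]$.

We say that bank $u$ \emph{shows $0$ at strength $z$} if $y_u\ge z$, and
that it \emph{shows~$1$} (at every strength) if $y_u=1$. A node of the
circuit is represented by a bank of total debt~$1$. It decodes to the
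bit that it shows at strength $\gamma^2$, and to $\bot$ if there is
none.

\paragraph{Amplifiers}
Let $L$ be an integer with $L\eta\ge\gamma^2-\gamma$ and
$(1-\eps)^L\le1/2$. We may choose $L$ to be a constant of either parity.
Put $z_i=\gamma+i(\gamma^2-\gamma)/L$. An \emph{amplifier} is a chain of
banks $v_0,\dots,v_L$, where $v_i$ has total debt $(1-\eps)^{L-i}$ and,
for $i\ge1$, is an inverter with input $v_{i-1}$ and
parameter~$z_{i-1}$. By~\eqref{eq:inverter}, the debt held by $v_i$ is
less than the total debt of $v_{i-1}$.

If $v_{i-1}$ shows a bit at strength $z_{i-1}$, then
by~\eqref{eq:inverter} and~\eqref{eq:forcedy} the bank $v_i$ shows the
opposite bit at strength $\Phi(z_{i-1})\ge z_i$. Hence, if the
\emph{head} $v_0$ shows a bit at strength~$\gamma$, then $v_L$ decodes
to that bit when $L$ is even, and to its negation when $L$ is odd.

\paragraph{\NAND\ gadget}
The output is the last bank of an amplifier with $L$ even. Its head $A$
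has total debt $d=(1-\eps)^L$ and no external assets. For each of the
inputs $u$ and $v$, it holds debt with notional $c=(1+\eps)d/(2\gamma)$
and a CDS on that input with notional $\kappa c$, written by~$s$. Then
\[
  \rho_A=(1+\eps)\,\frac{y_u+y_v}{2\gamma}\enspace.
\]
If both inputs decode to~$1$, then $y_A\ge\Phi(\gamma)>\gamma$, and the
output decodes to~$0$. If some input decodes to~$0$, then
$y_u+y_v\ge\gamma^2+1\ge2\gamma$. So $y_A=1$, and the output decodes
to~$1$.

\paragraph{\PURIFY\ gadget}
The outputs are the last banks of two amplifiers with $L$ odd. Their
heads are inverters with input $u$ and parameters $\gamma$ and
$\gamma^2$, respectively. By~\eqref{eq:inverter} and~\eqref{eq:forcedy},
the first output decodes to $1$ if $y_u=1$, and to $0$ if
$y_u\ge\gamma$. The second decodes to $1$ if $y_u\le\gamma$, and to $0$
if $y_u\ge\gamma^2$. So a pure input is copied to both outputs, and one
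output is pure for every value of~$y_u$.

\paragraph{Completing the Reduction}
Take an instance from Theorem~\ref{thm:pure} in which each node is read
by at most one gate, and replace the gates by their gadgets. A node is
read by at most two heads, and each of them holds less than
$(1-\eps)^L\le1/2$ of its debt. The network is therefore well defined.
Every CDS is written by $s$, and every position
satisfies~\eqref{eq:covered}. Any solution of the network decodes to a
solution of the circuit.\qed

\section{Matching Algorithms}

We now show that the bounds on $\kappa$ in Theorems~\ref{thm:main}
and~\ref{thm:funded} cannot be lowered, unless every problem in \PPAD\
is solvable in polynomial time.

\begin{theorem}
  For rational $0<\eps<1$ and $1\le\kappa\le\kappa_1(\eps)$, \Clearing\
  on $\kappa$-covered networks can be solved in time polynomial in
  $1/\eps$ and the length of the input.
  \label{thm:alg}
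\end{theorem}

A network in which no core bank holds a CDS is $1$-covered. So the
number of CDSs in Theorem~\ref{thm:main}(b) is optimal as well.

\begin{theorem}
  Fix rationals $0<\eps<1$ and $1\le\kappa<\kappa_2(\eps)$. Then
  \Clearing\ can be solved in polynomial time on $\kappa$-covered
  networks in which every CDS writer is funded. If $\kappa\le2$, then
  $\eps$ may be part of the input, and the time is polynomial in
  $1/\eps$ and the length of the input.
  \label{thm:algfunded}
\end{theorem}

We leave open the boundary case $\kappa=\kappa_2(\eps)$ for funded
writers.

\subsection{Proof of Theorem~\ref{thm:alg}}

We lower recovery rates from the all-ones vector, as Schuldenzucker et
al.~\cite{SSB19} do for networks without naked positions. In our
networks the ratio $\rho_i$ may rise during this process. The next lemma
limits the rise to the factor that the definition of a solution can
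absorb.

\begin{lemma}
  Let the network be $\kappa$-covered with $\kappa\le\kappa_1(\eps)$,
  and let $\eps\le r'_k\le r_k\le1$ for all~$k$. If $l_i(r)>0$, then
  $\rho_i(r')\le\alpha\rho_i(r)$.
  \label{lem:almost}
\end{lemma}
\begin{proof}
  Since $l_i(r')\ge l_i(r)$, it suffices to show
  $a_i(r')\le\alpha a_i(r)$. With $w_k(r)=\sum_jr_jc_{j,i}^k$ we have
  \[
    a_i(r)=e_i+\sum_kA_k(r)\enspace,\qquad
    A_k(r)=c_{k,i}+(1-r_k)\bigl(w_k(r)-c_{k,i}\bigr)\enspace.
  \]
  Fix $k$, and write $c=c_{k,i}$ and $w=w_k(r)$. Bank $i$ is a core
  bank, so $w\le\kappa c$. As $w_k(r')\le w$, we have
  $A_k(r')\le c+(1-r'_k)(w-c)$. If $w\le c$, this is at most $A_k(r)$.
  If $w>c$, then $A_k(r)\ge c$, and~\eqref{eq:kappa1} gives
  $A_k(r')\le(1+\tau(1-\eps))c\le\alpha A_k(r)$.
\end{proof}

The algorithm starts with $r_i=1$ for all~$i$. As long as some bank has
$r_i>\rho_i(r)+\eps$, it lowers $r_i$ to the largest number of the form
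$\eps+j\eps^2$, with $j\ge0$ an integer, that is at most
$\rho_i(r)+\eps$. There are at most $1/\eps^2$ such numbers below~$1$,
so the algorithm stops after at most $n/\eps^2$ updates.

Let $r'$ be the final vector. By the stopping rule,
$r'_i\le\min(1,\rho_i(r'))+\eps$ for all~$i$. In particular, a bank that
was never updated is $\eps$-cleared. For any other bank~$i$, let $b$ be
the value of $\rho_i$ just before its last update. Then $b<1-\eps$ and
$r'_i>b+\eps-\eps^2$. Lemma~\ref{lem:almost} gives
$\rho_i(r')\le\alpha b<1+\eps$, so bank $i$ is not required to pay in
full. The function $b\mapsto\min(1,\alpha b)-b$ is largest at
$b=1/\alpha$, and hence
\[
  \min(1,\rho_i(r'))-b\le1-\frac1\alpha=\frac{2\eps}{1+\eps}
  \le2\eps-\eps^2\enspace.
\]
It follows that $\min(1,\rho_i(r'))-r'_i<\eps$, and bank $i$ is
$\eps$-cleared.\qed

\subsection{Proof of Theorem~\ref{thm:algfunded}}

The algorithm keeps an interval of recovery rates for each bank.
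Narrowing such intervals, bounding the ratios of their endpoints when
the process stalls, and then passing to smaller intervals is the scheme
by which \v{C}ert\'ik~\cite{Cer26} treats the problem without the
requirement of full payment. Here we measure intervals by the
function~$y$, and we get past a stall by growing new intervals from a
suitable point.

\paragraph{Parameters}
Since $\kappa<\kappa_2(\eps)$, there is a rational $g>1$ with
$K(g)\ge\kappa$ and $\theta:=E(g)<\eps$. Increasing $\kappa$ enlarges
the class of networks, so we assume $\kappa=K(g)$. From now on
$\Phi=\Phi_{\theta,\kappa}$, which is the function
in~\eqref{eq:critical}. Let $M\ge1/(\eps-\theta)$ be an integer. Each
bank gets a \emph{grid} of $M+1$ equally spaced points from $\eps$
to~$1$, so adjacent grid points differ by at most $\eps-\theta$.

If $\kappa\le2$ we can take $g=1+\eps/2$ and $M=\lceil2/\eps\rceil$,
because $K(g)>2$ and $E(g)\le(g-1)^2\le\eps/2$.

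\paragraph{Intervals}
For $I=[p,q]$ with $\theta<p\le q\le1$, define
\[
  \chi(I)=\max\Bigl(\frac qp,\frac{y(p)}{y(q)}\Bigr)\enspace,\qquad
  D(I)=\frac{q+\theta}{p-\theta}\enspace.
\]
We call $\chi(I)$ the \emph{contrast} of~$I$. It equals $1$ exactly when
$p=q$, and it does not increase when we pass to a subinterval.

\begin{lemma}
  Let $I=[p,q]$ with $\theta<p\le q\le1$.
  \begin{enumerate}
  \item[(i)] If $D(I)\le g$, then $\chi(I)\le g$.
  \item[(ii)] If $D(I)<\chi(I)$, then $g<\chi(I)<g^2$.
  \item[(iii)] If $D(I)\le g^2$ and $m$ is the point of $I$ closest to
    $m_0=\theta+(q+\theta)/g$, then $[p,m]$ and $[m,q]$ both have
    contrast at most~$g$.
  \end{enumerate}
  \label{lem:intervals}
\end{lemma}
\begin{proof}
  By~\eqref{eq:EK}, every real $\xi$ satisfies
  \begin{equation}
    y(\xi)=g+g^2-\tau(\xi-\theta)=1+g^3-\tau(\xi+\theta)\enspace.
    \label{eq:y}
  \end{equation}
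  Write $D=D(I)>1$. Using the first expression for $p$ and the second
  for~$q$, we get
  \[
    y(p)=g+g^2-\frac{1+g^3-y(q)}{D}=\Phi(D)+\frac{y(q)-1}{D}\enspace.
  \]
  As $y(q)\ge1$, the ratio $y(p)/y(q)$ is a convex combination of
  $\Phi(D)$ and $1/D$. Also $q/p<D$. Therefore
  $\chi(I)\le\max(D,\Phi(D))$.

  By~\eqref{eq:critical}, $\Phi(D)>D$ holds only for $g<D<g^2$. This
  proves~(i). Under the hypothesis of~(ii) we have
  $D<\chi(I)\le\Phi(D)$. Hence $g<D<g^2$ and $\chi(I)<\Phi(g^2)=g^2$,
  which proves~(ii).

  For~(iii), an interval consisting of one point needs no argument. If
  $m<q$, then $m\ge m_0$, so $D([m,q])\le g$ and (i) applies. If $m>p$,
  then $m\le m_0$. Let $p_0=\theta+(q+\theta)/g^2$, which is at most $p$
  by assumption. Then $m/p\le m_0/p_0\le g$. Finally, let
  $u=\tau(q+\theta)/g^2$. We have $u\le g$ by~\eqref{eq:EK}, so
  \eqref{eq:y} gives $y(m_0)=g+g^2-gu>0$ and
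  \[
    \frac{y(p)}{y(m)}\le\frac{y(p_0)}{y(m_0)}
    =\frac{g+g^2-u}{g+g^2-gu}\le g\enspace.
  \]
  The last inequality is equivalent to $(g^2-1)u\le(g^2-1)g$.
\end{proof}

\paragraph{Safe Boxes}
Set $r_i=1$ for every funded bank. These banks are $\eps$-cleared
whatever the other recovery rates are. Let $U$ be the set of remaining
banks, which we may assume is nonempty. A bank $j\in U$ is a core bank
that writes no CDS, so $l_j$ is a positive constant. Suppose it holds
debt $c$ of bank $k$ and protection $w\le\kappa c$ on~$k$. These
contracts pay it
\[
  c\,r_k+w(1-r_k)=\Bigl(c-\frac w\kappa\Bigr)r_k+\frac w\kappa\,y(r_k)
  \enspace.
\]
So $\rho_j$ is a nonnegative linear combination of the functions $1$,
$r_k$ and $y(r_k)$ for $k\in U$.

A \emph{box} is a product of intervals $[p_j,q_j]\subseteq[\eps,1]$ for
$j\in U$, and its contrast is the largest contrast of its intervals. Let
$\rho_j^-$ and $\rho_j^+$ be the minimum and the maximum of $\rho_j$ on
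the box. They are easy to compute, since $\rho_j$ is affine. In a box of
contrast at most $G$ we have $\rho_j^+\le G\rho_j^-$, and therefore
\begin{equation}
  \rho_j^-<p-\theta\ \text{ and }\ \rho_j^+>q+\theta
  \quad\implies\quad D([p,q])<G\enspace.
  \label{eq:needed}
\end{equation}

Relative to a box, a number $p$ is a \emph{safe lower endpoint} for $j$
if $p\le\rho_j^-+\eps$, and $q$ is a \emph{safe upper endpoint} if
$q\ge\min(1,\rho_j^+-\eps)$. A safe endpoint stays safe when the box
shrinks. A box is \emph{safe} if all its own endpoints are safe. The box
$[\eps,1]^U$ is safe. A safe box consisting of one point $r$ is a
solution, since $\min(1,\rho_j(r)-\eps)\le r_j\le\rho_j(r)+\eps$ implies
that $j$ is $\eps$-cleared. For adjacent grid points $\xi<\xi'$, the
bound $\xi'-\xi\le\eps-\theta$ gives
\begin{equation}
  \begin{aligned}
    \xi'\text{ is not a safe lower endpoint for }j
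      &\implies\rho_j^-<\xi-\theta\enspace,\\
    \xi\text{ is not a safe upper endpoint for }j
      &\implies\rho_j^+>\xi'+\theta\enspace.
  \end{aligned}
  \label{eq:unsafe}
\end{equation}

To \emph{narrow} a safe box with endpoints on the grids, we repeat the
following step for as long as possible. Choose an interval of positive
length and move one of its endpoints inward to the next grid point,
provided that this point is safe in the same role. The box stays safe.

\begin{lemma}
  Narrowing ends either in a single point, or in a box of contrast $G$
  with $g<G<g^2$ in which every interval $I$ of positive length has
  $D(I)<G$.
  \label{lem:stall}
\end{lemma}
\begin{proof}
  Let $G$ be the contrast of the final box. By~\eqref{eq:unsafe}
  and~\eqref{eq:needed}, every interval $I$ of positive length has
  $D(I)<G$. If the box is not a point, then one such interval has
  $\chi(I)=G$, and Lemma~\ref{lem:intervals}(ii) applies to it.
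\end{proof}

\paragraph{Completing the Algorithm}
There are three phases.
\begin{enumerate}
\item Narrow $[\eps,1]^U$ to a box $B$, and stop if $B$ is a point.
  Otherwise, Lemma~\ref{lem:stall} and Lemma~\ref{lem:intervals}(iii)
  give a point $m_j$ in each interval of $B$ that splits it into two
  parts of contrast at most~$g$. For an interval of length zero, $m_j$
  is its only point. Add $m_j$ to the grid of bank~$j$.
\item Start from the box consisting of the point $(m_j)_{j\in U}$. As
  long as some endpoint is not safe, move it outward to the next grid
  point.
\item Narrow the resulting box.
\end{enumerate}

The endpoints of $B$ are safe relative to every box inside~$B$. So the
second phase never leaves~$B$, and it ends in a safe box. We claim that
the contrast is at most $g$ throughout this phase. This holds at the
start. Suppose that it holds before a move that changes the interval of
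$j$ to $[p,q]$.

If $p=m_j$ or $q=m_j$, then $[p,q]$ lies in one of the two parts found
in the first phase, and so $\chi([p,q])\le g$. Otherwise both $p$ and
$q$ were reached by a move away from an unsafe endpoint. During this
phase $\rho_j^-$ can only fall and $\rho_j^+$ can only rise. Hence,
by~\eqref{eq:unsafe}, the box just before the present move has
$\rho_j^-<p-\theta$ and $\rho_j^+>q+\theta$. Now \eqref{eq:needed} gives
$D([p,q])<g$, and Lemma~\ref{lem:intervals}(i) gives $\chi([p,q])\le g$.
This proves the claim.

The third phase thus starts from a safe box of contrast at most~$g$, and
narrowing does not increase the contrast. By Lemma~\ref{lem:stall} it
ends in a single point, which is a solution. Each phase makes at most
$n(M+1)$ moves. Every endpoint is an original grid point or is obtained
from one by a constant number of arithmetic operations with $g$
and~$\theta$. The stated bounds on the running time follow.\qed

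\appendix

\section{Hardness for Fully Covered Networks}
\label{sec:full}

Here we impose~\eqref{eq:covered} on the sink too. A detector must then
be much smaller than its input, so we need a way to regain size around
the cycles of the circuit.

\begin{proposition}
  Fix rationals $0<\eps<1$ and
  \[
    \kappa>\kappa_3(\eps)=
    \Bigl(\frac{\sqrt{1+\eps}+\sqrt{2\eps}}{1-\eps}\Bigr)^2\enspace.
  \]
  Then \Clearing\ is \PPAD-hard on fully $\kappa$-covered networks. In
  particular, for every rational $\kappa>1$ it is \PPAD-hard on these
  networks for some constant $\eps>0$.
\end{proposition}
\begin{proof}
  By the Cauchy--Schwarz inequality, the minimum of
  \[
    \frac{2\eps+q}{q(1-\eps-q)}
    =\frac1{1-\eps}\Bigl(\frac{2\eps}{q}+\frac{1+\eps}{1-\eps-q}\Bigr)
  \]
  over $0<q<1-\eps$ is $\kappa_3(\eps)$. So there is a rational $q$ in
  this range with $\omega:=\kappa q(1-\eps-q)/(2\eps+q)>1$.

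  Let $u$ be a bank whose total debt $d$ is all owed to~$t$. A
  \emph{booster} with input $u$ is a bank $v$ with total debt $\omega d$
  and external assets $(1+\eps)\omega d$. It writes a CDS on $u$ with
  notional $\kappa d$, held by~$t$. This position
  satisfies~\eqref{eq:covered}, and
  $\rho_v=(1+\eps)/(1+\kappa x_u/\omega)$. Since
  $1+\kappa q/\omega=(1+\eps)/(1-\eps-q)$, we get from~\eqref{eq:forced}
  that $x_u=0$ implies $x_v=0$, and that $x_u\ge q$ implies $x_v\ge q$.

  We have $\kappa_3(\eps)\ge(1+3\eps)/(1-\eps)^2>\kappa_1(\eps)$. So we
  can choose $h$, $R$, $z$ and $\lambda$ as in
  Section~\ref{sec:mainproof}, with $h\ge q$. Let $d_1$ and $d_2$ be
  negative integer powers of $\omega$ with $2d_1R^2/q\le1$ and
  $d_2R/\lambda\le d_1$. Take an instance from Theorem~\ref{thm:pure} in
  which each node is read by at most one gate. Represent each node by a
  bank that owes $1$ to~$t$, and decode as in~\eqref{eq:dec} with $q$ in
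  place of~$h$.

  For a \PURIFY\ gate, use two detectors of total debt $d_1$ with
  thresholds $q/R$ and $q/R^2$. For a \NAND\ gate, use three banks in
  sequence: a detector of total debt $d_1$ and threshold $q/R$ that
  reads both inputs, an inverter of total debt $d_1$ and parameter~$z$,
  and a detector of total debt $d_2$ and threshold $\lambda/R$. The
  analysis of Section~\ref{sec:mainproof} shows that the final detectors
  decode to values that satisfy the gate. Follow each of them by a chain
  of boosters that ends in a bank of total debt~$1$, and let this bank
  be the output. The chains have constant length and preserve pure
  values, so the gate is satisfied.

  It remains to check~\eqref{eq:covered} for the CDSs written by
  detectors. On a bank representing a node, the sink holds protection at
  most $2d_1R^2/q\le1$ and debt~$1$. On an inverter it holds protection
  $d_2R/\lambda\le d_1$ and debt~$d_1$. The network is therefore fully
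  $\kappa$-covered. The last statement of the proposition follows
  because $\kappa_3(\eps)\to1$ as $\eps\to0$.
\end{proof}

For fully $\kappa$-covered networks with arbitrary writers, the range
$\kappa_1(\eps)<\kappa\le\min(\kappa_2(\eps),\kappa_3(\eps))$ remains
open.

\end{document}
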